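# A short convergence proof for a smoothing inexact Newton method for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the local quadratic convergence theorem of Ge, Ni and Zhang for variational inequalities with nonlinear constraints. We assume a strongly monotone map, concave constraint functions, strict complementarity, independent active gradients, and a Jacobian of the smoothed KKT system that is Lipschitz near the solution. The initial smoothing parameter is a coordinate of the initial error, so the whole perturbation of the Newton equation can be absorbed into the Taylor remainder. This reduces the analysis to one chain of inequalities and removes one of the two terms in the original error constant. The same chain gives quadratic convergence of the line search version under its original hypotheses, which include that full Newton steps are eventually taken.

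**Keywords:** variational inequalities; Fischer-Burmeister function; smoothing; inexact Newton method; quadratic convergence

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be of class $C^1$, and let $g:\mathbb R^n\to\mathbb R^m$, $m\ge1$, have concave $C^2$ components. The variational inequality on $\Omega=\{x: g(x)\ge0\}$ asks for a point $x^*\in\Omega$ with

$$(x-x^*)^\top F(x^*)\ge0\qquad\text{for all }x\in\Omega. \tag{1}$$

Smooth convex programs and many equilibrium models take this form [1].

A point $x$ solves (1) whenever it can be completed to a solution of the KKT system

$$F(x)=\nabla g(x)^\top\lambda,\qquad z=g(x),\qquad \lambda\ge0,\quad z\ge0,\quad \lambda^\top z=0. \tag{2}$$

The smoothed Fischer-Burmeister function [2, 3] is

$$\varphi(\mu,a,b)=a+b-\sqrt{\mu^2+a^2+b^2}.$$

It satisfies $\varphi(0,a,b)=0$ exactly when $a,b\ge0$ and $ab=0$. For $u=(\mu,x,\lambda,z)$, put

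$$H(u)=\begin{pmatrix}\mu\\ F(x)-\nabla g(x)^\top\lambda\\ g(x)-z\\ \big(\varphi(\mu,\lambda_i,z_i)\big)_{i=1}^m\end{pmatrix}. \tag{3}$$

Then $H(u)=0$ if and only if $\mu=0$ and (2) holds.

Smoothing Newton methods for such equations are well developed. Chen, Qi and Sun [4] proved global and superlinear convergence for box constrained problems. Qi, Sun and Zhou [5] treated the smoothing parameter as an unknown and perturbed the Newton equation by a multiple of the squared residual. Rui and Xu [6] gave an inexact method for complementarity problems.

Ge, Ni and Zhang [7] extended the inexact approach to (3). Their main theorem [7, Theorem 3.1] concerns a zero $u^*$ of $H$. It assumes that $F$ is strongly monotone, all rows of $\nabla g(x^*)$ are independent, strict complementarity holds, and $\nabla H$ is Lipschitz with constant $L$. It concludes that iterates started near $u^*$ are well defined, stay near $u^*$, converge to it, and satisfy

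$$\|u^{k+1}-u^*\|\le\beta\|u^k-u^*\|^2,\qquad \beta=\big(L+16\gamma\mu^0\|\nabla H(u^*)\|^2\big)\|\nabla H(u^*)^{-1}\|. \tag{4}$$

Here $\gamma\in(0,1)$ is a parameter and $\mu^0$ is the initial value of $\mu$.

Their proof adapts Dennis and Schnabel [8, Theorem 5.2.1]. It derives explicit bounds for $\|\nabla H(u)\|$, $\|\nabla H(u)^{-1}\|$ and $\|H(u)\|$, and carries them through the Newton error identity. General treatments of inexact Newton methods use an auxiliary norm [9] or majorant functions [10]. The short analysis in [11] starts from uniform bounds on the Jacobian and its inverse. In all of these, the inexactness is tracked as a separate term.

In this paper we show that the separate term is not needed for the theorem of [7]. Since $\mu^*=0$, a starting point within distance $\delta$ of $u^*$ has $\mu^0\le\delta$. The perturbation at step $k$ is therefore $O(\delta\|u^k-u^*\|^2)$, which for small $\delta$ is a fraction of the bound on the Taylor remainder. No explicit bound on $H$ or upper bound on $\nabla H$ has to be computed. We obtain (4) with the smaller constant $L\|\nabla H(u^*)^{-1}\|$, which is the constant given in [8] for the exact Newton method.

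This absorption is our contribution to the argument, and the other ingredients are classical. The error identity and the perturbation estimate for the Jacobian are those of [8]. The nonsingularity proof condenses that of [7, Lemma 2.1]. As in the more general results of [2, 12], it needs independence of the active gradients only. We prove all of these facts here.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\nabla$ for the Jacobian of a map or the gradient of a function. For a zero $u^*$ of $H$, we use the convex sets

$$D_\delta=\{u=(\mu,x,\lambda,z):\ \mu\ge0,\ \|u-u^*\|\le\delta\}.$$

Section 2 proves nonsingularity, and Section 3 proves the main theorem. The later sections are supplementary: Section 4 treats the line search method, Section 5 gives two examples, and Section 6 concludes.

## 2 Preliminaries

We need one definition and one lemma.

**Definition 2.1** A zero $u^*=(0,x^*,\lambda^*,z^*)$ of $H$ is *regular* if the following conditions hold.

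- (A1) $F$ is strongly monotone: for some $\alpha>0$, $(x-y)^\top(F(x)-F(y))\ge\alpha\|x-y\|^2$ for all $x,y$.
- (A2) The gradients $\nabla g_i(x^*)$, $i\in I:=\{i:g_i(x^*)=0\}$, are linearly independent.
- (A3) Strict complementarity holds: $\lambda_i^*+z_i^*>0$ for every $i$.

**Lemma 2.1** *If $u^*$ is a regular zero, then $H$ is $C^1$ near $u^*$ and $\nabla H(u^*)$ is nonsingular.*

*Proof* The function $\varphi$ is smooth at each $p\ne0$, with $\nabla\varphi(p)=(0,1,1)-p/\|p\|$. By (A3), $H$ is therefore $C^1$ near $u^*$, and $\nabla\varphi(0,\lambda_i^*,z_i^*)$ equals $(0,0,1)$ for $i\in I$ and $(0,1,0)$ for $i\notin I$.

Put $G=\nabla g(x^*)$ and $A=\nabla F(x^*)-\sum_i\lambda_i^*\nabla^2g_i(x^*)$. By (A1), concavity and $\lambda^*\ge0$, we have $\xi^\top A\xi\ge\alpha\|\xi\|^2$ for all $\xi$. A vector $(\nu,\xi,\eta,\zeta)$ in the kernel of $\nabla H(u^*)$ satisfies

$$\nu=0,\qquad A\xi=G^\top\eta,\qquad G\xi=\zeta,\qquad \zeta_i=0\ \ (i\in I),\qquad \eta_i=0\ \ (i\notin I).$$

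Hence $\xi^\top A\xi=\eta^\top\zeta=0$, so $\xi=0$ and $\zeta=0$. Then $\sum_{i\in I}\eta_i\nabla g_i(x^*)=0$, and (A2) gives $\eta=0$. $\square$

## 3 The inexact algorithm and its local convergence

We first recall the iteration of [7].

**Algorithm 3.1** (Ge, Ni and Zhang)

*Step 0.* Take $u^0=(\mu^0,x^0,\lambda^0,z^0)$ with $\mu^0\ge0$, and $\gamma\in(0,1)$ with $\gamma\mu^0<\frac12$. Put $k=0$.

*Step 1.* With $\rho_k=\gamma\min\{1,\|H(u^k)\|^2\}$, find $\Delta u^k$ such that

$$H(u^k)+\nabla H(u^k)\Delta u^k=v^k:=\begin{pmatrix}\rho_k\mu^0\\ r^k\end{pmatrix},\qquad \|r^k\|\le\rho_k\mu^0. \tag{5}$$

*Step 2.* Put $u^{k+1}=u^k+\Delta u^k$, increase $k$ by one, and return to Step 1.

**Remark 1**

(1) Directly from (5),

$$\mu^{k+1}=\rho_k\mu^0\ge0,\qquad \|v^k\|\le2\gamma\mu^0\min\{1,\|H(u^k)\|^2\}. \tag{6}$$

(2) In [7] one has $\mu^0>0$, and then $\mu^k>0$ for all $k$. The stopping test $H(u^k)=0$ used there is never met, so we omit it.

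(3) Since $\varphi$ is not differentiable at the origin, the Lipschitz hypothesis on $\nabla H$ has to be read locally. Any Lipschitz constant $L$ is positive, because under (A3) the function $\varphi(\cdot,\lambda_1^*,z_1^*)$ is strictly concave.

We now prove the main theorem.

**Theorem 3.1** *Let $u^*$ be a regular zero of $H$, and let $\nabla H$ be Lipschitz with constant $L$ on $D_\varepsilon$ for some $\varepsilon>0$. Then there is $\delta\in(0,\varepsilon]$ such that the following hold for every $u^0\in D_\delta$ and all admissible $\gamma$ and $r^k$.*

*(1) The iterates of Algorithm 3.1 are well defined, lie in $D_\delta$, and converge to $u^*$.*

*(2) For every $k\ge0$,*

$$\|u^{k+1}-u^*\|\le L\,\|\nabla H(u^*)^{-1}\|\,\|u^k-u^*\|^2. \tag{7}$$

*In particular, (4) holds.*

*Proof* By Lemma 2.1 we may put $\sigma=1/\|\nabla H(u^*)^{-1}\|$. Since $H$ is differentiable at its zero $u^*$, we have $H(u)=O(\|u-u^*\|)$. So we can choose $\delta\in(0,\varepsilon]$ with

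$$L\delta\le\tfrac14\sigma\qquad\text{and}\qquad 2\delta\|H(u)\|^2\le\tfrac14L\|u-u^*\|^2\quad\text{on }D_\delta. \tag{8}$$

Write $e^k=u^k-u^*$, and suppose that $u^0,\dots,u^k\in D_\delta$. For every vector $d$,

$$\|\nabla H(u^k)d\|\ge\|\nabla H(u^*)d\|-L\delta\|d\|\ge\tfrac34\sigma\|d\|,$$

so (5) has a unique solution for each $r^k$. Take $d=e^{k+1}$, and use (5) together with $H(u^k)=\int_0^1\nabla H(u^k-te^k)e^k\,dt$. This gives

$$\tfrac34\sigma\|e^{k+1}\|\le\Big\|v^k+\int_0^1\big[\nabla H(u^k)-\nabla H(u^k-te^k)\big]e^k\,dt\Big\|\le\|v^k\|+\tfrac12L\|e^k\|^2. \tag{9}$$

Now $\mu^0$ is the first coordinate of $e^0$, so $\mu^0\le\delta$. By (6) and (8), $\|v^k\|\le\frac14L\|e^k\|^2$. Hence

$$\|e^{k+1}\|\le\frac L\sigma\|e^k\|^2\le\tfrac14\|e^k\|.$$

Since $\mu^{k+1}\ge0$, we get $u^{k+1}\in D_\delta$. Both assertions follow by induction. $\square$

**Remark 2** Replacing $\frac14$ in both conditions of (8) by $\theta\in(0,\frac14]$ multiplies the right side of (7) by $(\frac12+\theta)/(1-\theta)$. Thus any constant larger than $\frac12L\|\nabla H(u^*)^{-1}\|$ is valid for small enough $\delta$. Example 5.1 shows that the factor $\frac12$ cannot be lowered in general.

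## 4 The global inexact algorithm and its quadratic convergence

Quadratic convergence of the line search method is stated in [7, Theorem 4.2]. There it is derived from [7, Theorem 4.1], a separate stationarity statement based on Zoutendijk's theorem. We neither use nor reprove that statement. Instead we combine (9) with the standard descent property of inexact Newton steps (see, for example, [13]).

Let $h(u)=\frac12\|H(u)\|^2$.

**Algorithm 4.1** (Ge, Ni and Zhang)

*Step 0.* Take $u^0$ and $\gamma$ as in Algorithm 3.1, with $\mu^0>0$. Fix $c_1\in(0,\frac12)$, $c_2\in(c_1,1)$ and $\omega\in(0,1)$. Put $k=0$.

*Step 1.* Compute $\Delta u^k$ from (5), and test whether

$$-\nabla h(u^k)^\top\Delta u^k\ge\omega\|\nabla h(u^k)\|\,\|\Delta u^k\|.$$

If the test fails, replace $\Delta u^k$ by $-(\nabla H(u^k)^\top\nabla H(u^k)+\tau_k\,\mathrm{Id})^{-1}\nabla h(u^k)$, with $\tau_k$ chosen so that it passes.

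*Step 2.* Put $u^{k+1}=u^k+t_k\Delta u^k$, with $t_k\in(0,1]$ chosen so that $\mu^{k+1}>0$, $\nabla h(u^{k+1})^\top\Delta u^k\ge c_2\nabla h(u^k)^\top\Delta u^k$, and

$$h(u^{k+1})\le h(u^k)+c_1t_k\nabla h(u^k)^\top\Delta u^k. \tag{10}$$

Increase $k$ by one and return to Step 1.

**Theorem 4.1** *Let Algorithm 4.1 generate a sequence $\{u^k\}$ with an accumulation point $u^*$ at which $\nabla H$ is nonsingular. Suppose that $\nabla H$ is Lipschitz with constant $L$ on $\{u:h(u)\le h(u^0)\}$. Suppose also that for all $k\ge k_0$ the direction from (5) is kept and $t_k=1$. Then $H(u^*)=0$, $u^k\to u^*$, and (4) holds for all large $k$.*

*Proof* By (6), $\|v^k\|\le2\gamma\mu^0\|H(u^k)\|$. So for $k\ge k_0$,

$$\nabla h(u^k)^\top\Delta u^k=H(u^k)^\top\big(v^k-H(u^k)\big)\le-(1-2\gamma\mu^0)\|H(u^k)\|^2.$$

Since $2\gamma\mu^0<1$, summing (10) gives $\sum_k\|H(u^k)\|^2<\infty$. Hence $H(u^*)=0$.

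As $h(u^*)=0<h(u^0)$, the level set contains some $D_\delta$. Put $\sigma=1/\|\nabla H(u^*)^{-1}\|$, and shrink $\delta$ so that $L\delta\le\frac14\sigma$, $\beta\delta\le1$, and $\|H(u)\|\le2\|\nabla H(u^*)\|\,\|u-u^*\|$ on $D_\delta$. The derivation of (9) did not use the second condition in (8), and it used regularity only for the nonsingularity of $\nabla H(u^*)$. So whenever $k\ge k_0$ and $u^k\in D_\delta$, (9) and (6) give

$$\|e^{k+1}\|\le\frac4{3\sigma}\Big(\tfrac12L+8\gamma\mu^0\|\nabla H(u^*)\|^2\Big)\|e^k\|^2=\tfrac23\beta\|e^k\|^2\le\tfrac23\|e^k\|. \tag{11}$$

Such an index $k$ exists because $u^*$ is an accumulation point and all $\mu^k$ are positive. Induction from that index finishes the proof. $\square$

**Remark 3** Estimate (11) does not require $\mu^0$ to be small. It therefore also proves the local theorem of [7], with the constant $\beta$, if the number $\mu^0$ in (5) is read as a fixed parameter unrelated to the starting point.

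## 5 Examples

The first example concerns the error constant, and the second concerns the hypotheses.

**Example 5.1** Let $n=m=1$, $F(x)=x$ and $g\equiv1$. Then $u^*=(0,0,0,1)$ is a regular zero and $\nabla H(u^*)$ is orthogonal. The Hessian of $\varphi$ at $p\neq0$ has norm $1/\|p\|$, so we may take $L=1/(1-\varepsilon)$ on $D_\varepsilon$ for any $\varepsilon\in(0,1)$.

Start from $u^0=(s,0,0,1)$ with $r^0=0$, and put $q=\sqrt{1+s^2}$. Then (5) gives $\mu^1=O(s^3)$, $x^1=0$, $z^1=1$ and

$$\lambda^1=q-1+\frac sq(\mu^1-s)=-\tfrac12s^2+O(s^4).$$

Thus $\|e^1\|/\|e^0\|^2\to\frac12$ as $s\downarrow0$. Since $\varepsilon$ is arbitrary, Theorem 3.1 would be false with the constant $cL\|\nabla H(u^*)^{-1}\|$ for any $c<\frac12$.

**Example 5.2** The test problem [7, Example 5.3] has $F(x)=Mx-\mathbf 1$, where $M$ is tridiagonal with $4$ on the diagonal, $-2$ above it and $1$ below it. Its constraints are $x_i+10\ge0$ and $100-x_i^2\ge0$ for $i=1,\dots,n$. These $2n$ gradients in $\mathbb R^n$ are dependent, so [7, Theorem 3.1] does not apply as stated.

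The symmetric part of $M$ is positive definite by diagonal dominance, which gives (A1). The point $x^*=M^{-1}\mathbf 1$ satisfies $4\max_i|x_i^*|\le1+3\max_i|x_i^*|$, so no constraint is active. Hence $u^*=(0,x^*,0,g(x^*))$ is a regular zero. Since $H$ is smooth near $u^*$, our Theorem 3.1 applies.

## 6 Conclusions

The local theorem of Ge, Ni and Zhang follows from a short kernel computation and the single estimate (9). The inequality $\mu^0\le\|u^0-u^*\|$ lets one choice of radius account for both the smoothing and the inexact linear solves. Near a regular zero with Lipschitz Jacobian, the method therefore satisfies the classical error bound for the exact Newton method.
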